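\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hl}{\mathcal{H}^{\ell}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tsp}{^{\mathsf T}}

\begin{document}
\title{On the Oracle Complexity of Online Learning\\ with Data-Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolation-based gradient methods can minimize an empirical risk with far fewer gradient evaluations than samples, provided that the loss is smooth in the data and the training set is known in advance. We remove the second proviso. A learner faces an arbitrary stream of $T$ points in $[0,1]^d$ and may call a first-order oracle $Q$ times in total, at real or virtual data points. The gradient of the loss has $\ell$ bounded derivatives in the data. For every budget above a constant multiple of $\log T$, we prove that the minimax regret is of order $\log T+TQ^{-1-2\ell/d}$ for strongly convex losses. For convex losses with $d/\ell>2\sqrt2-2$, it is of order $\sqrt T+T/Q+TQ^{-1/2-\ell/d}$. Hence, optimal regret on adversarial data needs only a polynomially small fraction of the gradients. The optimal algorithm uses no virtual data and requires smoothness in the data only at the comparator. The term $T/Q$ comes from a new obstruction to acceleration, which also makes online finite-sum problems polynomially harder than offline ones. For much smoother losses the obstruction disappears, and optimal regret takes $T^{1/4+\Theta(d/\ell)}$ calls.
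\end{abstract}

\section{Introduction}

The cost of a first-order method is customarily measured by its \emph{oracle complexity} \cite{NY}. In empirical risk minimization (ERM), the objective is $F(\theta)=\frac1n\sum_{i=1}^nf(x_i;\theta)$, and one oracle call evaluates $\nabla_\theta f$ at one data point. Jadbabaie, Makur, and Shah \cite{JMS} observed that many of these calls are redundant when $\nabla_\theta f$ is smooth in the data, since gradients at nearby points predict one another. Lee, Lu, and Makur \cite{LLM} developed this idea into \emph{piecewise polynomial interpolation-based gradient descent} (PPI-GD), which interpolates gradients from a grid of virtual data points. For strongly convex losses with $p$ parameters, $d$ data dimensions, and smoothness order $\ell$, it reaches accuracy $\ep$ with about $(p/\ep)^{d/(2\ell)}$ calls. This can be much smaller than $n$.

These guarantees concern a fixed objective whose training set is available from the start. They require smoothness in the data at every parameter value, and they come without lower bounds. Yet in applications that motivate them, such as system identification, data arrive one at a time and may be dependent or drifting. The standard worst-case model for such data is online convex optimization. There, online gradient descent (OGD) attains the optimal regret, $O(\sqrt T)$ for convex and $O(\log T)$ for strongly convex losses \cite{Zin,HAK,ABRT}, by spending one gradient on each of the $T$ data points. It is therefore natural to ask whether smoothness in the data still saves gradients when there is no fixed objective to approximate, and how many it can save.

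In this paper, we determine the tradeoff between regret and oracle calls up to constant factors. We do so for all $d$ and $\ell$ in the strongly convex setting, and for $\ell<\frac{1+\sqrt2}{2}d$ in the convex setting. In the remaining convex regime, we prove upper and lower bounds which do not match, but which show that the answer changes qualitatively.

\subsection{Main Contributions}

Our results are as follows; see also Table~\ref{tab:main}.
\begin{enumerate}
\item We introduce \emph{regression-based online gradient descent} (R-OGD, Algorithm~\ref{alg:rogd}), which predicts gradients from the data and occasionally checks a prediction against the oracle. For any feature map, its regret is bounded by that of OGD plus the cost of fitting the gradients \emph{at the comparator alone} by ridge regression (Theorem~\ref{thm:rogd}).
\item We derive the minimax regret as a function of the oracle budget (Theorem~\ref{thm:main}). The lower bounds hold for all randomized learners, including those that query virtual data and function values.
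\item We prove that online data obstruct acceleration (Proposition~\ref{prop:hard}). As a consequence, a stream drawn from $n\approx T^{1/4}$ smooth convex losses needs order $\sqrt T$ calls for optimal regret, although about $T^{3/8}$ suffice if the stream is known in advance (Proposition~\ref{prop:finite}).
\item We show that sufficient smoothness in the data restores acceleration. As $d/\ell\to0$, the exponent of the number of calls needed for optimal regret tends to $1/4$, which is its value for a single fixed function (Theorem~\ref{thm:acc}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Number of oracle calls needed for optimal regret, where $\gamma=d/\ell$ and $\gamma_0=2\sqrt2-2$. OGD makes $T$ calls.}
\label{tab:main}
\begin{tabular}{lllll}
\toprule
Loss & Smoothness in data & Range & Regret & Order of the number of calls\\
\midrule
Strongly convex & uniform or at comparator & all $\gamma$ & $\log T$ & $(T/\log T)^{d/(d+2\ell)}$\\
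Convex & at comparator & all $\gamma$ & $\sqrt T$ & $\sqrt T+T^{d/(d+2\ell)}$\\
Convex & uniform & $\gamma\ge2$ & $\sqrt T$ & $T^{d/(d+2\ell)}$\\
Convex & uniform & $\gamma_0<\gamma\le2$ & $\sqrt T$ & $\sqrt T$\\
Convex & uniform & $\gamma\le\gamma_0$ & $\sqrt T$ & $T^{1/4+\Theta(\gamma)}$ (exact exponent open)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

Besides \cite{JMS,LLM}, smoothness in the data has been combined with acceleration in \cite{TNU}. Randomized multilevel estimators for gradients whose cost grows with their accuracy are studied in \cite{PJ}. For finite sums, the optimal randomized complexity is known up to logarithmic factors \cite{WS,AZ}. All of these works optimize a fixed objective.

The closest online model is \emph{label efficient prediction} \cite{CLS}, where $Q$ observations yield regret of order $T/\sqrt Q$, so that optimal regret needs a linear budget. Mitra and Gopalan \cite{MG} improve on this for loss sequences of small variation by using a running mean as a control variate. In our setting, the losses may change by a constant in every round. Mini-batch methods for i.i.d.\ streams \cite{Dekel} reduce the number of updates but still evaluate order $T$ gradients. Recent tradeoffs between regret and oracle calls concern oracles for a hypothesis class \cite{AHR} or for the feasible set \cite{Agg}. We are not aware of an earlier result that obtains optimal regret on adversarial data from a sublinear number of gradients by using smoothness in the data.

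We borrow several ideas. Using an approximant as a control variate, and proving its optimality with randomly signed bumps, go back to Bakhvalov \cite{Bak}. Charging the variance of stored gradients to co-coercivity comes from the analysis of SAGA \cite{SAGA}, and stored gradients are shared between neighboring samples in \cite{HLLM}. Leverage scores are used to decide when to query in selective sampling \cite{CGO}. Our hard instance uses Nemirovski's chain \cite{NY}, local smoothing \cite{GN}, and hidden random directions \cite{WS}; the new element is a code through which the stream selects the chains that matter. Our accelerated learner combines Nesterov's method for minimax problems \cite{Nes,Tseng}, continuous exponential weights \cite{HAK}, and centroid cuts \cite{BV}.

\subsection{Outline}

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} presents the algorithm and states our results. Sections~\ref{sec:upper}, \ref{sec:lower}, and \ref{sec:acc} contain the proofs, and Section~\ref{sec:conc} lists open problems.

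\section{Formal Model and Setup}\label{sec:model}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|a\|_\Sigma^2=a\tsp\Sigma a$. The symbol $\nabla$ always refers to the parameter. Let $\X=[0,1]^d$, let $\Theta$ be the closed unit ball of $\R^p$, and let $\Pi$ be the projection onto $\Theta$. For an integer $\ell\ge1$, the class $\Hl$ consists of the $\ell$ times continuously differentiable maps from $\X$ to a Euclidean space whose partial derivatives of orders $0,\dots,\ell$ have norm at most $1$. We put
\[
\gamma\triangleq d/\ell,\qquad \gamma_0\triangleq2\sqrt2-2 .
\]
Constants $c,C>0$ may change from line to line. They, and the constants in $O$, $\Omega$, and $\asymp$, may depend on $d$, $\ell$, and the modulus $\mu$ below, but never on $T$, $Q$, or $p$. A tilde hides powers of $\log T$.

\subsection{Problem Statement}

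An \emph{instance} consists of a dimension $p$, a loss $f:\X\times\R^p\to\R$, a stream $x_1,\dots,x_T\in\X$, and a comparator $u\in\Theta$. It is fixed in advance, and the learner is told only $p$ and $T$. In round $t$, the learner outputs $\theta_t\in\Theta$ and then sees $x_t$. Its regret is
\[
\Reg\triangleq\sum_{t=1}^T\bigl(f(x_t;\theta_t)-f(x_t;u)\bigr).
\]
The learner can access $f$ only through an oracle that maps any $(x,\theta)\in\X\times\R^p$ to $(f(x;\theta),\nabla f(x;\theta))$. It may randomize, and it may call the oracle at any time, but at most $Q$ times in total. As in \cite{JMS,LLM}, reading the data and all other computations are free. Function values are used only by the learner of Theorem~\ref{thm:acc}.

\subsection{Assumptions}

We always impose the first assumption below, together with one of the other two.
\begin{enumerate}
\item[1)] \emph{(Convexity and smoothness in parameters)} For every $x$, the function $f(x;\cdot)$ is $\mu$-strongly convex on $\R^p$, where $\mu\ge0$, and has an $L$-Lipschitz gradient. Moreover, $\|\nabla f\|\le G$ on $\X\times\Theta$.
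\item[2)] \emph{(Uniform smoothness in data)} $\nabla f(\cdot;\theta)\in\Hl$ for every $\theta\in\Theta$.
\item[2$'$)] \emph{(Smoothness in data at the comparator)} $\nabla f(\cdot;u)\in\Hl$.
\end{enumerate}
Assumption 2 is the Euclidean counterpart of the coordinatewise H\"older condition in \cite{JMS,LLM}. Passing from coordinatewise to Euclidean bounds costs a factor $\sqrt p$, and the converse passage is free. We also bound the lower-order derivatives, since no regret guarantee is possible with unbounded gradients.

For minimax statements, we normalize $L=G=1$ and fix $\mu\in[0,1/2]$. Let $\MR_\mu(T,Q)$ be the infimum, over learners with budget $Q$, of the supremum of $\E[\Reg]$ over all instances satisfying Assumptions 1 and 2. Define $\MR'_\mu(T,Q)$ in the same way with Assumption 2$'$. Clearly $\MR_\mu\le\MR'_\mu$, and both are non-increasing in $Q$.

\section{Main Results and Discussion}\label{sec:results}

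\subsection{Algorithm}

R-OGD maintains a linear model $x\mapsto W_t\varphi(x)$ of the gradient, where $\varphi$ is a feature map. In most rounds, it steps along the predicted gradient. With a small probability $q_t$, it calls the oracle and uses the importance-weighted residual to correct both the step and the model. The probability is larger when the leverage score $\tau_t$ indicates that $x_t$ is unlike the earlier data.

\begin{algorithm}[t]
\caption{R-OGD}\label{alg:rogd}
\begin{algorithmic}[1]
\Require Features $\varphi:\X\to\R^N$, step sizes $\eta_t>0$, and weights $\omega_t>0$
\State $\theta_1\gets0$, \ $W_1\gets0\in\R^{p\times N}$, \ $A_0\gets I_N$;
\For{$t\in[T]$}
\State Output $\theta_t$, observe $x_t$, and set $\varphi_t\gets\varphi(x_t)$;
\State $A_t\gets A_{t-1}+\omega_t\varphi_t\varphi_t\tsp$, \ $\tau_t\gets\omega_t\varphi_t\tsp A_t^{-1}\varphi_t$, \ $q_t\gets(\eta_t+\omega_t\tau_t)/(\eta_t+\omega_t)$;
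\State With probability $q_t$, call the oracle and set $r_t\gets(\nabla f(x_t;\theta_t)-W_t\varphi_t)/q_t$; otherwise set $r_t\gets0$;
\State $\theta_{t+1}\gets\Pi\bigl(\theta_t-\eta_t(W_t\varphi_t+r_t)\bigr)$;
\State $W_{t+1}\gets W_t+\omega_tr_t\varphi_t\tsp A_t^{-1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret and oracle complexity of R-OGD]\label{thm:rogd}
Suppose Assumption 1 holds. Let $\lambda\ge0$ with $\lambda+\mu>0$, let $\eta_t=1/(\lambda+\mu t/2)$, and let $0<\omega_t\le1/(4L)$. Then, for every feature map, stream, and comparator,
\[
\E[\Reg]\le\frac\lambda2+\frac{G^2}2\sum_{t=1}^T\eta_t+\min_{W\in\R^{p\times N}}\Bigl\{\frac12\|W\|_F^2+\sum_{t=1}^T\omega_t\|\nabla f(x_t;u)-W\varphi_t\|^2\Bigr\}.
\]
The number of oracle calls is a sum of independent Bernoulli variables, with mean at most $\log\det A_T+\sum_{t=1}^T\eta_t/\omega_t$.
\end{theorem}

Theorem~\ref{thm:rogd} is proved in Section~\ref{sec:upper}. It uses no structure of $\X$. The model is trained on gradients at the moving iterates, but only the gradients at $u$ need to be predictable. The reason is that a large discrepancy between the two produces a negative term in the regret.

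\subsection{Interpolation Error Bounds}

Our features are the piecewise Lagrange bases of \cite{LLM}, taken at all dyadic scales. For $k\ge0$, partition $\X$ into $2^{kd}$ cubes of side $2^{-k}$. On each cube, let $\mathrm P_kg$ be the polynomial of degree at most $\ell$ in each variable that interpolates $g$ at the $(\ell+1)^d$ equispaced nodes of the closed cube. Let $\psi_k(x)\in\R^{(\ell+1)^d2^{kd}}$ list the Lagrange basis functions of all these cubes, each extended by zero outside its own cube.

\begin{lemma}\label{lem:interp}
We have $\|\psi_k(x)\|\le C$ for all $k$ and $x$. For every $g\in\Hl$, there are matrices $V_k$, each depending linearly on finitely many values of $g$, such that for all $K\ge0$,
\[
\sup_{x\in\X}\|g(x)-\mathrm P_Kg(x)\|\le C2^{-K\ell},\qquad
\mathrm P_Kg=\sum_{k=0}^KV_k\psi_k,\qquad
\|V_k\|_F^2\le C2^{k(d-2\ell)} .
\]
\end{lemma}

This standard estimate is proved in Section~\ref{sec:upper} for completeness. Using all scales lets us avoid logarithmic losses.

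\subsection{Oracle Complexity}

The following is our main result.

\begin{theorem}[Minimax regret under an oracle budget]\label{thm:main}
There is a constant $C$ such that the following hold for all $T\ge2$ and $Q\ge C\log T$.
\begin{enumerate}
\item If $\mu>0$, then $\MR_\mu(T,Q)\asymp\MR'_\mu(T,Q)\asymp\log T+TQ^{-1-2\ell/d}$.
\item For all $d$ and $\ell$, we have $\MR'_0(T,Q)\asymp\sqrt T+T/Q+TQ^{-1/2-\ell/d}$.
\item If $\gamma>\gamma_0$, then also $\MR_0(T,Q)\asymp\sqrt T+T/Q+TQ^{-1/2-\ell/d}$.
\end{enumerate}
All upper bounds are attained by R-OGD, stopped if it exhausts its budget.
\end{theorem}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:upper} and \ref{sec:lower}. Solving for $Q$ gives the first four rows of Table~\ref{tab:main}. Since R-OGD queries only the current pair $(x_t,\theta_t)$, virtual data improve the regret by at most a constant factor in these regimes.

The theorem also applies to ERM over $\Theta$. Feed R-OGD with $T=\lceil\ep^{-2}\rceil$ uniform draws from the training set and average the iterates. For $\mu>0$, this gives expected excess risk $O(\ep)$ with $O(\ep^{-d/(d+2\ell)})$ calls, assuming smoothness in the data only at the minimizer. The corresponding exponent in \cite{JMS,LLM} is $d/(2\ell)$.

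The term $T/Q$ is the rate of unaccelerated gradient descent. It dominates $TQ^{-1/2-\ell/d}$ when $\ell>d/2$, and offline results might suggest that momentum can reduce it. The next proposition shows why it cannot in the range of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:hard}
Let $M,N,m$, and $T\ge M$ be positive integers, and put $S=MNm$ and $\ep=1/(Sm)$. There are integers $D=O(\log(2S))$ and $p\le\mathsf{poly}(S,T)$, and a joint distribution of a family of losses on $\R^p$, a stream of $T$ indices into the family, and a comparator $u\in\Theta$, with the following properties.
\begin{enumerate}
\item The family contains $N$ convex \emph{chain losses}. Their gradients are $1$-Lipschitz, have norm at most $\ep\sqrt S$ on $\R^p$, and vanish at $u$.
\item The other members are $2MD$ linear losses with gradients of norm at most $\ep\sqrt{MD}$.
\item Any learner that sees each index after its round, and makes at most $S/100$ oracle calls to individual losses, has $\E[\Reg]\ge\ep T/5120$.
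\end{enumerate}
\end{proposition}

Proposition~\ref{prop:hard} is proved in Section~\ref{sec:lower}. The stream has $M$ segments, and the linear losses in each segment spell out a random codeword. To match the comparator, the learner must traverse $N$ hidden chains of length $m$ that belong to this codeword. A learner that knew the stream could advance the chains of all $M$ segments at once. An online learner must handle the segments one by one, because there are too many codewords to prepare for. The code needs only $O(\log(2S))$ distinct data points per segment, which is what allows the instance to be smooth in the data.

When $\gamma\le\gamma_0$, the data space has too little room for this construction with $m=1$. Longer chains give the first part of the next theorem. The second part shows that some restriction on $\gamma$ in Theorem~\ref{thm:main} is necessary.

\begin{theorem}[Acceleration for very smooth losses]\label{thm:acc}
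Let $\mu=0$ and $\gamma\le\gamma_0$.
\begin{enumerate}
\item If $\MR_0(T,Q)=O(\sqrt T)$, then $Q=\tilde\Omega(T^{\zeta})$, where
\[
\zeta\triangleq\frac{\gamma^2+5\gamma+2}{(\gamma+2)(\gamma+4)}=\frac14+\frac{\gamma(3\gamma+14)}{4(\gamma+2)(\gamma+4)}\le\frac12 .
\]
\item Under Assumptions 1 and 2, a deterministic learner attains regret $O(\sqrt T)$ with $O(T^{1/4+9\gamma/4}\log^2T)$ calls.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:lower} and \ref{sec:acc}. The second improves on the $O(\sqrt T)$ calls of R-OGD when $\ell>9d$. It uses virtual grids, as PPI-GD does, and by Theorem~\ref{thm:main} it would be false under Assumption 2$'$. We make no claim about the running time of this learner.

Finally, our methods apply to finite families of losses with no geometry at all.

\begin{proposition}\label{prop:finite}
Replace $\X$ by $[n]$, and impose only Assumption 1 with $\mu=0$ and $L=G=1$. Then regret $O(\sqrt T)$ is attainable with $O(n\log T+\sqrt T)$ calls. If $T^{1/4}\log^2T\le n\le T$, it requires $\Omega(n+\sqrt T)$ calls.
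\end{proposition}

Proposition~\ref{prop:finite} is proved in Section~\ref{sec:lower}. By comparison, a learner that knows the stream can minimize the average loss to accuracy $T^{-1/2}$ with $\tilde O(n+\sqrt n\,T^{1/4})$ calls \cite{AZ}. For $n=\lceil T^{1/4}\log^2T\rceil$, this is $\tilde O(T^{3/8})$. Thus, in this range of $n$, variance reduction survives adversarial data but its acceleration does not.

\section{Proofs of Upper Bounds}\label{sec:upper}

We begin with the guarantee for R-OGD.

\begin{proof}[Proof of Theorem~\ref{thm:rogd}]
The matrix determinant lemma gives $1-\tau_t=\det A_{t-1}/\det A_t$. Hence $\tau_t\in[0,1)$, $q_t\in(0,1)$, and $\sum_t\tau_t\le\log\det A_T$. The probabilities $q_t$ depend only on the stream and satisfy $q_t\le\tau_t+\eta_t/\omega_t$. This proves the claim about oracle calls.

Fix $W$, and define
\[
g_t=\nabla f(x_t;\theta_t),\quad g_t^*=\nabla f(x_t;u),\quad e_t=g_t-W_t\varphi_t,\quad U_t=W_t-W,
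\]
together with $D_t=\|\theta_t-u\|^2$ and $\Psi_t=\operatorname{tr}(U_tA_{t-1}U_t\tsp)$. Let $\E_t$ be the expectation over the coin of round $t$. Then $\E_tr_t=e_t$ and $\E_t\|r_t\|^2=\|e_t\|^2/q_t$. We have
\begin{align}
\E_t\Psi_{t+1}-\Psi_t
&\stackrel{(a)}{=}\omega_t\,\E_t\bigl[\|U_t\varphi_t\|^2+2\ip{r_t}{U_t\varphi_t}+\tau_t\|r_t\|^2\bigr]\nonumber\\
&\stackrel{(b)}{=}\omega_t\|g_t-W\varphi_t\|^2-\omega_t(1-\tau_t/q_t)\|e_t\|^2\nonumber\\
&\stackrel{(c)}{=}\omega_t\|g_t-W\varphi_t\|^2-\eta_t(1/q_t-1)\|e_t\|^2,\label{eq:psi}
\end{align}
where (a) expands $U_{t+1}=U_t+\omega_tr_t\varphi_t\tsp A_t^{-1}$, (b) uses $e_t+U_t\varphi_t=g_t-W\varphi_t$, and (c) uses $\omega_t(q_t-\tau_t)=\eta_t(1-q_t)$, which is the definition of $q_t$.

The direction $W_t\varphi_t+r_t$ has mean $g_t$ and second moment $\|g_t\|^2+(1/q_t-1)\|e_t\|^2$. Since $\Pi$ is non-expansive, \eqref{eq:psi} yields
\begin{equation}
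\ip{g_t}{\theta_t-u}\le\frac{D_t-\E_tD_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2+\frac{\Psi_t-\E_t\Psi_{t+1}}2+\frac{\omega_t}2\|g_t-W\varphi_t\|^2 .\label{eq:lin}
\end{equation}
The quantity $f(x_t;u)-f(x_t;\theta_t)-\ip{g_t}{u-\theta_t}$ is at least $\frac\mu2D_t$ by strong convexity, and at least $\frac1{2L}\|g_t-g_t^*\|^2$ by \cite[Theorem 2.1.5]{Nes}. Averaging the two bounds gives
\begin{equation}
f(x_t;\theta_t)-f(x_t;u)\le\ip{g_t}{\theta_t-u}-\frac\mu4D_t-\frac1{4L}\|g_t-g_t^*\|^2 .\label{eq:breg}
\end{equation}
The last term of \eqref{eq:lin} is at most $\frac1{4L}\|g_t-g_t^*\|^2+\omega_t\|g_t^*-W\varphi_t\|^2$, and the first part of this cancels against \eqref{eq:breg}. Now take expectations and sum over $t$. Since $\frac1{2\eta_t}-\frac\mu4=\frac12(\lambda+\mu(t-1)/2)$, the terms containing $D_t$ telescope to at most $\lambda D_1/2\le\lambda/2$. The terms containing $\Psi_t$ telescope to at most $\Psi_1/2=\|W\|_F^2/2$.
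\end{proof}

Next, we verify the interpolation estimates.

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
By scaling, the absolute values of the Lagrange basis functions of any cube sum to at most $C$ on that cube. This bounds $\|\psi_k\|$. On a closed cube of side $2^{-k}$, the map $g$ is within $C2^{-k\ell}$ of its Taylor polynomial of degree $\ell-1$, and interpolation reproduces this polynomial. So the interpolation error on the closed cube is at most $C2^{-k\ell}$.

Put $\mathrm P_{-1}=0$. On each cube of side $2^{-k}$, the difference $\mathrm P_kg-\mathrm P_{k-1}g$ is a polynomial of degree at most $\ell$ in each variable, bounded by $C2^{-k\ell}$. Take its nodal values as the columns of $V_k$. There are $(\ell+1)^d2^{kd}$ columns, which gives the bound on $\|V_k\|_F$.
\end{proof}

We now tune the algorithm.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\bar\omega=\sum_t\omega_t$. For $K\ge0$, put $\delta=2^{-K\ell}$ and
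\[
\varphi=(\sigma_k\psi_k)_{k=0}^K,\qquad\sigma_k^2=2^{kd}\,2^{(2\ell+1)(K-k)}/\bar\omega .
\]
Apply Lemma~\ref{lem:interp} to $g=\nabla f(\cdot;u)$ and take $W=(V_k/\sigma_k)_{k=0}^K$. Then $\|g(x)-W\varphi(x)\|\le C\delta$ for all $x$, and $\|W\|_F^2\le C\bar\omega\delta^2\sum_{k\le K}2^{k-K}$. So Theorem~\ref{thm:rogd} gives
\begin{equation}
\E[\Reg]\le\frac\lambda2+\frac12\sum_t\eta_t+C\bar\omega\delta^2 .\label{eq:tuned}
\end{equation}
The $k$th diagonal block of $A_T-I$ has size $(\ell+1)^d2^{kd}$ and trace at most $C\bar\omega\sigma_k^2$. Fischer's determinant inequality and the AM--GM inequality give
\[
\log\det A_T\le\sum_{k=0}^K(\ell+1)^d2^{kd}\log\bigl(1+C2^{(2\ell+1)(K-k)}\bigr)\le C_12^{Kd},
\]
where $C_1$ depends only on $d$ and $\ell$. Choose the largest $K$ with $C_12^{Kd}\le Q/4$, so that $\delta\asymp Q^{-\ell/d}$.

If $\mu>0$, take $\lambda=0$ and $1/\omega_t=4+\frac{\mu Q}{32}\sqrt{t/T}$. Since $Q\ge C\log T$,
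\[
\sum_t\frac{\eta_t}{\omega_t}\le\frac{8(1+\log T)}\mu+\frac Q8\le\frac Q4,\qquad\bar\omega\le\frac{64T}{\mu Q},
\]
and \eqref{eq:tuned} is $O(\log T+T\delta^2/Q)$.

If $\mu=0$, take $\omega_t=\omega=1/(4+\delta\sqrt Q)$ and $\lambda=\sqrt T+4T/(\omega Q)$. Then $\sum_t\eta_t/\omega_t\le Q/4$, and \eqref{eq:tuned} is $O(\sqrt T+T/Q+T\delta/\sqrt Q)$.

In both cases, the expected number of calls is at most $Q/2$. By the Chernoff bound, more than $Q$ calls are requested with probability at most $e^{-Q/6}\le1/T$. When call $Q+1$ is requested, stop and output $0$ from then on. This changes the regret by at most $2T$ on that event, and hence changes its expectation by at most $2$.
\end{proof}

\section{Proofs of Lower Bounds}\label{sec:lower}

Throughout this section, it suffices to bound the expected regret on a random instance, since some realization is then at least as bad. We first construct the obstruction to acceleration.

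\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{Step 1: The code.} Let $P=512S^2$. By Hoeffding's inequality and a union bound, for some $D=O(\log P)$ there are unit vectors $c_1,\dots,c_P\in\{\pm D^{-1/2}\}^D$ with $\ip{c_v}{c_{v'}}\le1/512$ for $v\ne v'$. For $y\in\R^D$, define the list
\[
\mathcal L(y)=\{v\in[P]:\ip{c_v}y>\|y\|/16\}.
\]
If the list has $l\ge1$ elements, then $l^2/256<\|\sum_{v\in\mathcal L(y)}c_v\|^2\le l+l^2/512$. Hence $|\mathcal L(y)|\le512$.

\emph{Step 2: The losses.} The parameter $\theta$ consists of blocks $y_k/\sqrt{2M}\in\R^D$ and $z_{jki}/\sqrt{2S}\in\R^{p'}$, where $j\in[N]$, $k\in[M]$, $i\in[m]$, and $p'$ is chosen in Step 5. Independently for each $(j,k,i)$, let $(e_{jkiv})_{v\in[P]}$ be a uniformly random sequence of distinct standard basis vectors of $\R^{p'}$. We call these the \emph{hidden vectors}. Define
\begin{align*}
a_{jkiv}(\theta)&=\ip{c_v}{y_k}-\ip{e_{jkiv}}{z_{jki}}-\frac14-\frac i{4m},\\
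b(\theta)&=2\max_k\|y_k\|+\|\theta\|-4,\\
\phi_j(\theta)&=\max\Bigl\{0,\ b(\theta),\ \max_{k,i,v}a_{jkiv}(\theta)\Bigr\}.
\end{align*}
Each piece of this maximum is convex and $\Lambda$-Lipschitz, where $\Lambda=4\sqrt S$. Put $\alpha=\ep/256$, so that $\alpha\Lambda^2=1/(16m)$. The chain losses are the Moreau envelopes
\[
h_j(\theta)=\min_{\theta'\in\R^p}\Bigl\{\alpha\phi_j(\theta')+\frac12\|\theta'-\theta\|^2\Bigr\}.
\]
Each $h_j$ is convex. Its gradient is $1$-Lipschitz, equals $\theta-\theta'$ for the minimizing $\theta'$, and has norm at most $\alpha\Lambda\le\ep\sqrt S$. Since $\alpha^2\Lambda^2/2\le\alpha/32$, we also have
\begin{equation}
\max\{0,\alpha(\phi_j-1/32)\}\le h_j\le\alpha\phi_j .\label{eq:moreau}
\end{equation}
We will use the following \emph{locality property}. Suppose we delete some pieces of $\phi_j$, each of which is, at $\theta$, at least $1/(8m)$ below a retained piece. Then the maximum is unchanged on the closed ball of radius $\alpha\Lambda$ around $\theta$. This ball contains the minimizing $\theta'$ both before and after the deletion, so $h_j(\theta)$ and $\nabla h_j(\theta)$ are unchanged.

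The linear losses are indexed by $(k,l,s)\in[M]\times[D]\times\{\pm1\}$ and equal $-\frac\alpha2\sqrt D\,s\,(y_k)_l$. They are not random, and their gradients have norm $\frac\alpha2\sqrt{2MD}\le\ep\sqrt{MD}$.

\emph{Step 3: The stream and comparator.} Draw $v_1,\dots,v_M$ uniformly from $[P]$, independently of each other and of the hidden vectors. Split $[T]$ into $M$ consecutive non-empty segments of length at most $2T/M$. Given the $v_k$, the rounds are drawn independently. A round in segment $k$ uses a uniformly random chain loss with probability $1/2$. Otherwise, it uses the linear loss $(k,l,s)$ with $l$ uniform and $s$ the sign of $(c_{v_k})_l$. The mean loss in segment $k$ is therefore
\[
F_k(\theta)=\frac1{2N}\sum_{j=1}^Nh_j(\theta)-\frac\alpha4\ip{c_{v_k}}{y_k}.
\]
Let $u$ have $y_k=c_{v_k}$ and $z_{jki}=e_{jkiv_k}$. Then $\|u\|=1$, $b(u)=-1$, and every $a_{jkiv}(u)$ is negative. By \eqref{eq:moreau}, $u$ is a minimizer of each $h_j$, with value $0$. Thus $\nabla h_j(u)=0$ and $F_k(u)=-\alpha/4$. This proves the first two properties.

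Given the hidden vectors and the $v_k$, the loss of round $t$ is independent of $\theta_t$. So, writing $k(t)$ for the segment of round $t$,
\begin{equation}
\E[\Reg]=\E\sum_{t=1}^T\bigl(F_{k(t)}(\theta_t)-F_{k(t)}(u)\bigr).\label{eq:meanreg}
\end{equation}

\emph{Step 4: A simulated oracle.} Keep counters $n_{jkv}$, initially zero, and call $e_{jkiv}$ \emph{revealed} when $i\le n_{jkv}$. On a call to $h_j$ at $\theta$, the simulated oracle first increases $n_{jkv}$ by one for every $k\in[M]$ and $v\in\mathcal L(y_k)$. It then deletes from $\phi_j$ all pieces whose hidden vectors are unrevealed, and answers with the envelope of the remaining maximum.

Put $\xi=1/(128m)$. Call a queried or output point $\theta$ \emph{blind} if $|\ip{e_{jkiv}}{z_{jki}}|\le\xi\|\theta\|$ for every hidden vector that is unrevealed when $\theta$ is chosen. We claim that the simulated answer to a blind query is the true answer. Let $a=a_{jkiv}$ be a deleted piece. By the locality property, it suffices to find a retained piece that exceeds $a(\theta)$ by $1/(8m)$.

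If $\|y_k\|\ge4$ or $\|\theta\|\ge8$, then
\[
b(\theta)-a(\theta)\ge\|y_k\|+(1-\xi)\|\theta\|-\frac{15}4\ge\frac14 .
\]
Otherwise, $\|y_k\|<4$ and $\xi\|\theta\|\le1/(16m)$, and there are two cases. If $v\notin\mathcal L(y_k)$, then $\ip{c_v}{y_k}\le1/4$, so $a(\theta)\le\frac1{16m}-\frac1{4m}$ and the zero piece suffices. If $v\in\mathcal L(y_k)$, then this call has just revealed $e_{jki'v}$ for some $i'<i$. Both $e_{jki'v}$ and $e_{jkiv}$ were unrevealed when $\theta$ was chosen, so
\[
a_{jki'v}(\theta)-a(\theta)\ge\frac1{4m}-\frac2{16m}=\frac1{8m}.
\]
This proves the claim.

\emph{Step 5: Two likely events.} Run the learner against the simulated oracle, with the same instance and coins as in the true run. Let $\mathcal E_1$ be the event that all its queries and outputs are blind. On $\mathcal E_1$, the two runs coincide by induction.

Simulated answers depend only on revealed vectors. Hence, given the stream, the coins, and the vectors revealed so far, each unrevealed vector is uniform over at least $p'-P$ basis vectors. Since $\|z_{jki}\|^2\le2S\|\theta\|^2$, at most $2S/\xi^2$ of these violate blindness at a given point. There are $SP$ hidden vectors and at most $S+T$ points, so
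\[
\Pr(\mathcal E_1^c)\le\frac{2S^2P(S+T)}{\xi^2(p'-P)}\le\frac1{100}
\]
for a suitable $p'\le\mathsf{poly}(S,T)$.

Let $\mathcal E_2$ be the event that, for every $k$, all counters $n_{jkv_k}$ are zero just before the first index of segment $k$ is shown. The simulated run up to that moment is independent of $v_k$, and it has listed at most $512S/100$ codewords for block $k$. Thus $\Pr(\mathcal E_2^c)\le512MS/(100P)\le1/100$.

\emph{Step 6: The regret.} Fix $k$ and $\theta\in\Theta$, and write $s=\ip{c_{v_k}}{y_k}$. We always have $\phi_j(\theta)\ge\max\{0,2s-4\}\ge s/2-1$. By \eqref{eq:moreau},
\begin{equation}
F_k(\theta)-F_k(u)\ge\frac\alpha2\Bigl(-1-\frac1{32}+\frac12\Bigr)\ge-\frac\alpha3 .\label{eq:always}
\end{equation}
Now suppose that $\theta$ is blind and that $e_{jkmv_k}$ is unrevealed for at least half of the indices $j$. For these $j$, we have $\phi_j(\theta)\ge\max\{0,s-1/2-\xi\}$. Since every $\phi_j$ is non-negative,
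\begin{equation}
F_k(\theta)-F_k(u)\ge\frac\alpha2\Bigl(\frac{s-1/2-\xi}2-\frac1{32}-\frac s2+\frac12\Bigr)\ge\frac\alpha{10}.\label{eq:usually}
\end{equation}
Charge each call to the segment of the most recently shown index, if there is one. Call a segment \emph{heavy} if it is charged at least $Nm/2$ calls. There are at most $M/50$ heavy segments, and they contain at most $T/25$ rounds. On $\mathcal E_2$, revealing $e_{jkmv_k}$ during segment $k$ takes $m$ calls to $h_j$ charged to that segment. So on $\mathcal E_1\cap\mathcal E_2$, inequality \eqref{eq:usually} applies to every output outside the heavy segments. The expected number of rounds in which it does not apply is at most $0.06T$. Combining \eqref{eq:meanreg}, \eqref{eq:always}, and \eqref{eq:usually} gives
\[
\E[\Reg]\ge\alpha T\Bigl(\frac{0.94}{10}-\frac{0.06}3\Bigr)\ge\frac{\alpha T}{20}=\frac{\ep T}{5120}.\qedhere
\]
\end{proof}

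Next, we place such families in the data space. By translating and rescaling a fixed smooth bump, we find in either half of $\X$, for any $n\ge1$, points $x^{(1)},\dots,x^{(n)}$ and smooth functions $\chi_1,\dots,\chi_n:\X\to[0,1]$ with the following properties. Their supports are disjoint and lie in the interior of that half, $\chi_j(x^{(j)})=1$, and all their partial derivatives of order at most $\ell$ are bounded by $Cn^{1/\gamma}$.

Attach the $N$ chain losses to bumps in one half and the $2MD$ linear losses to bumps in the other. Let $f(x;\theta)$ be $\sigma$ times the sum of the products of each bump with its loss, where $0<\sigma\le1$. Replace each index in the stream by the corresponding point $x^{(j)}$. For every $x$, the function $f(x;\cdot)$ is a known multiple, in $[0,1]$, of a single member of the family. So it is convex with a $1$-Lipschitz gradient, and one call to the family answers one call to $f$. Assumptions 1 and 2 hold once $\sigma\ep\sqrt S\,N^{1/\gamma}$ and $\sigma\ep(MD)^{1/2+1/\gamma}$ are below a small constant. Hence, whenever $S\ge100Q$ and $M\le T$,
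\begin{equation}
\MR_0(T,Q)\ge\frac{c\,\ep T}{\max\{1,\ \ep\sqrt S\,N^{1/\gamma},\ \ep(MD)^{1/2+1/\gamma}\}} .\label{eq:embed}
\end{equation}
The gradients of the chain losses vanish at $u$ and have norm at most $1$ everywhere. So \eqref{eq:embed} holds for $\MR_0'$ without the middle entry of the maximum.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
It suffices to obtain each term separately.

\emph{The term $T/Q$.} For $\MR_0'$, take $M=m=1$ and $N=100Q$. Then $\ep=1/(100Q)$ and $D=O(\log(2Q))$, so $\MR_0'\ge cT/Q$.

For $\MR_0$, we may assume $\gamma<2$ and $100Q\le\sqrt T$, since otherwise $T/Q$ is dominated by one of the other terms. Take
\[
m=1,\qquad N=\lceil Q^{\gamma/2}\rceil,\qquad M=\lceil100Q^{1-\gamma/2}\rceil\le T.
\]
Then $100Q\le S\le400Q$, $\ep=1/S$, and $\ep\sqrt S\,N^{1/\gamma}=O(1)$. Moreover,
\[
\ep(MD)^{1/2+1/\gamma}=O\bigl(Q^{-1+(4-\gamma^2)/(4\gamma)}D^{1/2+1/\gamma}\bigr)=O(1),
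\]
because $4-\gamma^2<4\gamma$ precisely when $\gamma>\gamma_0$. Now apply \eqref{eq:embed}.

\emph{The terms involving $\ell/d$.} Let $p=1$, $n=8Q$, and $\delta=cn^{-1/\gamma}$. For independent uniform signs $s_j$ with average $\bar s$, put $g=\delta\sum_js_j\chi_j$. If $c$ is small, then $g\in\Hl$. Draw the $x_t$ independently and uniformly from $\{x^{(1)},\dots,x^{(n)}\}$. In the losses below, a call can be answered by disclosing one sign, and the undisclosed signs remain independent and uniform.

If $\mu>0$, take $f(x;\theta)=\frac\mu2\theta^2-\mu g(x)\theta$ and $u=\delta\bar s$. The expected regret in round $t$ is
\[
\frac\mu2\E(\theta_t-u)^2\ge\frac{\mu\delta^2(n-Q)}{2n^2}\ge cQ^{-1-2\ell/d}.
\]
If $\mu=0$, take $f(x;\theta)=-g(x)\theta$ and $u=\operatorname{sign}(\bar s)$. The sum of the disclosed signs is a martingale with second moment at most $Q$, so $\E[\theta_t\bar s]\le\sqrt Q/n$. Khintchine's inequality gives $\E|\bar s|\ge1/\sqrt{3n}$. The expected regret in round $t$ is therefore
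\begin{equation}
\delta\,\E\bigl[|\bar s|-\theta_t\bar s\bigr]\ge\frac{\delta(\sqrt{n/3}-\sqrt Q)}n\ge\frac{c\delta}{\sqrt Q}.\label{eq:signs}
\end{equation}

\emph{The terms $\log T$ and $\sqrt T$.} These are classical \cite{ABRT}, and we only check that they hold within our class. Let $p=1$, and let $\iota(x)$ be the first coordinate of $x$. If $\mu>0$, take $f=\frac\mu2(\theta-\iota(x))^2$, with $u$ uniform on $[0,1]$ and the $\iota(x_t)$ independent Bernoulli$(u)$ variables. The Bayes risk of estimating $u$ from $t-1$ samples is $1/(6(t+1))$, so round $t$ contributes at least $\mu/(12(t+1))$. If $\mu=0$, take $f=\theta(\iota(x)-1/2)$, with fair bits $\iota(x_t)$ and $u$ optimal in hindsight. The expected regret is at least $\frac12\sqrt{T/3}$.
\end{proof}

Longer chains handle the smoother regime.

\begin{proof}[Proof of Theorem~\ref{thm:acc}, part 1]
Since $\zeta\le1/2$, we may assume $1\le Q\le\sqrt T$. Put $\ep_0=(100Q)^{-1/(2\zeta)}$ and
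\[
M=\lceil\ep_0^{-2\gamma/(2+\gamma)}\rceil,\qquad N=\lceil\ep_0^{-\gamma(1-\zeta)}\rceil,\qquad m=\lceil\ep_0^{2\zeta-1}\rceil .
\]
The three numbers being rounded are at least $1$. Their product is $\ep_0^{-2\zeta}=100Q$, because $(4+\gamma)\zeta=1+\gamma+2\gamma/(2+\gamma)$. Hence $100Q\le S\le800Q$ and $\ep\asymp\ep_0$, and $M\le T$ for large $T$. Both $\ep\sqrt S\,N^{1/\gamma}$ and $\ep M^{1/2+1/\gamma}$ are $O(1)$. By \eqref{eq:embed},
\[
\MR_0(T,Q)\ge cTQ^{-1/(2\zeta)}(\log T)^{-1/2-1/\gamma},
\]
and the claim follows by solving for $Q$.
\end{proof}

We close this section with finite families.

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
In Theorem~\ref{thm:rogd}, let $\varphi(j)$ be $\sqrt n$ times the $j$th basis vector of $\R^n$, and take $\omega_t=1/4$ and $\lambda=\sqrt T$. The matrix $W$ with columns $\nabla f(j;u)/\sqrt n$ fits exactly and has $\|W\|_F\le1$. So the regret is $O(\sqrt T)$, and the mean number of calls is at most $n\log(1+T)+4\sqrt T$. Stop at twice this number, as in Section~\ref{sec:upper}.

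Conversely, suppose the regret is $O(\sqrt T)$. If $8Q\le n$, then \eqref{eq:signs} applies to $8Q$ of the losses with $\delta=1$, and forces $Q=\Omega(T)$. So $Q=\Omega(n)$ in every case. If $Q\le\sqrt T$, apply Proposition~\ref{prop:hard} with $m=1$ and $M=N=\lceil10\sqrt Q\rceil$. It uses $O(T^{1/4}\log T)$ losses, which is at most $n$ for large $T$. After scaling by a constant, their gradients have norm at most $1$. The regret is then $\Omega(T/Q)$, which forces $Q=\Omega(\sqrt T)$.
\end{proof}

\section{Proofs of Acceleration}\label{sec:acc}

We prove part 2 of Theorem~\ref{thm:acc}. The idea is to learn the \emph{loss profile} $x\mapsto f(x;u)$ of the comparator, which has few degrees of freedom, rather than $u$ itself. An accelerated offline method tests whether a proposed profile can be attained. We first show that few tests are needed.

We use two published facts. First, a real log-concave random variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>s)\le e^{1-s}$ \cite[Section 5]{LV}. The tail bound gives $\E|Y|^k\le e\,k!$, and hence $\E e^{sY}\le1+s^2$ for $|s|\le1/8$. Marginals of log-concave densities are log-concave. So a log-concave density $\pi$ on $\R^N$ with mean $\bar v$ and covariance $\Sigma$ has the following properties.
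\begin{enumerate}
\item[(F1)] $\log\E_\pi e^{\ip a{v-\bar v}}\le\|a\|_\Sigma^2$ whenever $\|a\|_\Sigma\le1/8$.
\item[(F2)] A convex set that misses some point $v$ with $\|v-\bar v\|_{\Sigma^{-1}}\le1/10$ has $\pi$-measure at most $1-1/e+1/10<3/4$.
\end{enumerate}
The second fact is a case of the Brascamp--Lieb inequality \cite{BL}.
\begin{enumerate}
\item[(F3)] If $\pi(v)e^{\nu\|v\|^2/2}$ is log-concave, then $\Sigma\preceq I/\nu$.
\end{enumerate}

\begin{lemma}\label{lem:game}
Let $T\ge2$ and $\nu\triangleq N\log(2T)\le T/100$. Let $v^*\in\R^N$ be unknown with $\|v^*\|\le1$, and let $\mathcal B$ be the ball of radius $1/T$ around $v^*$. Suppose that a \emph{test} of a point $v\in\R^N$ either accepts $v$ or returns a closed convex set that contains $\mathcal B$ but not $v$. In round $t$, a player chooses a convex combination $v_t$ of accepted points and then sees $w_t\in\R^N$ with $\|w_t\|\le1$. There is a deterministic strategy that makes $O(N^3\log^2T)$ tests and guarantees $\sum_{t=1}^T\ip{w_t}{v_t-v^*}\le5\sqrt T$.
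\end{lemma}

\begin{proof}
The strategy runs in epochs $i=0,1,\dots$, with $\lambda_i=2^i\sqrt T$. Fix an epoch and put $\beta=\nu/\lambda_i$. Let $R(v)$ be the sum of $\ip{w_t}{v_t-v}$ over the rounds played so far in this epoch. Maintain a convex set $\mathcal O\supseteq\mathcal B$, which at the start of the epoch is the ball $\mathcal O_0$ of radius $2$ around the origin. Define
\[
Z=\frac1{\operatorname{vol}\mathcal O_0}\int_{\mathcal O}\exp\Bigl(\beta R(v)-\frac\nu2\|v\|^2\Bigr)\,dv .
\]
Initially $Z\le1$. Restricting the integral to $\mathcal B$ and applying Jensen's inequality to the affine function $R$ gives $\log Z\ge\beta R(v^*)-3\nu$. Equivalently,
\begin{equation}
R(v^*)\le\lambda_i\bigl(3+\nu^{-1}\log Z\bigr).\label{eq:pot}
\end{equation}

Put $\rho=1/(40\sqrt N)$. The epoch consists of $\lceil10\nu/\rho^2\rceil$ phases, unless the game ends first. At the start of a phase, let $\pi$ be the density on $\mathcal O$ proportional to the integrand, with mean $\bar v$ and covariance $\Sigma$. Test the $2N$ points obtained by adding to $\bar v$, or subtracting from it, one tenth of a column of $\Sigma^{1/2}$.

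If a test fails, intersect $\mathcal O$ with the returned set and end the phase. By (F2), $\log Z$ drops by at least $\log(4/3)\ge\rho^2$.

Otherwise, let $H$ denote the sum of the vectors $w_t$ seen so far in the phase, and play
\[
v_t=\bar v-4\beta\Sigma H
\]
until $\beta\|H\|_\Sigma\ge\rho$, at which point the phase ends. These moves are legal. Indeed, $\Sigma^{-1/2}(v_t-\bar v)$ has Euclidean norm less than $4\rho$, so the absolute values of its entries sum to less than $1/10$.

By (F3), $\beta^2\|w_t\|_\Sigma^2\le\nu/T$. Hence $\beta\|H\|_\Sigma\le\rho+1/10\le1/8$ throughout the phase. After $n$ of its rounds, the change in $\log Z$ is
\begin{align*}
\beta\sum_t\ip{w_t}{v_t-\bar v}+\log\E_\pi e^{-\beta\ip H{v-\bar v}}
&\stackrel{(a)}{\le}-2\beta^2\Bigl(\|H\|_\Sigma^2-\sum_t\|w_t\|_\Sigma^2\Bigr)+\beta^2\|H\|_\Sigma^2\\
&\le-\beta^2\|H\|_\Sigma^2+\frac{2\nu n}T,
\end{align*}
where (a) expands $\|H\|_\Sigma^2$ and applies (F1).

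It follows that $\log Z\le2\nu-\rho^2k$ whenever $k$ phases of the epoch have been completed. By \eqref{eq:pot}, $R(v^*)\le5\lambda_i$ at all times, and $R(v^*)\le-5\lambda_i$ when the epoch is completed. Since $\|v_t\|\le3$, we also have $R(v^*)\ge-4T$, so a completed epoch has $\lambda_i\le T$. Thus there are $O(\log T)$ epochs, each with $O(N\nu/\rho^2)=O(N^3\log T)$ tests. If the game ends in epoch $i$, the total regret is at most $5\lambda_i-5\sum_{i'<i}\lambda_{i'}=5\sqrt T$.
\end{proof}

It remains to implement the tests with the first-order oracle.

\begin{proof}[Proof of Theorem~\ref{thm:acc}, part 2]
We may assume that $T$ is large. Put $\delta=T^{-1/2}$ and $\bar f(x;\theta)=f(x;\theta)-f(x;0)$. For $\theta\in\Theta$,
\[
\bar f(\cdot;\theta)=\int_0^1\ip{\nabla f(\cdot;s\theta)}\theta\,ds
\]
is an average of functions in $\Hl$. By linearity, the conclusions of Lemma~\ref{lem:interp} hold for it. Since $2\ell-d\ge1$, the series $\sum_k2^{k/2}2^{k(d-2\ell)}$ converges. So we can take $\varphi=(C2^{-k/4}\psi_k)_{k=0}^K$, of dimension $N=O(T^{\gamma/2})$, and find $v^*$ with $\|v^*\|\le1$ such that
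\begin{equation}
|\bar f(x;u)-\ip{v^*}{\varphi(x)}|\le\delta\quad\text{and}\quad\|\varphi(x)\|\le B\quad\text{for all }x,\label{eq:profile}
\end{equation}
where $B$ depends only on $d$ and $\ell$. Note that $N\log(2T)\le T/100$ for large $T$.

For $y,z\in\Theta$, let $l_y(x;z)=\bar f(x;y)+\ip{\nabla f(x;y)}{z-y}$. Put $\xi=T^{-3/4}$. By Lemma~\ref{lem:interp}, interpolating in $x$ yields a function $\hat l_y(x;z)$ that is affine in $z$ and within $\xi$ of $l_y(x;z)$ on $\X\times\Theta$. Computing it takes $O(T^{3\gamma/4})$ calls, at the parameters $y$ and $0$.

To test $v$, start from $\vartheta_0=z_0=0$. For $i=1,\dots,J$, where $J=\lceil T^{1/4}\rceil$, set $a_i=2/(i+1)$ and compute
\begin{align*}
y_i&=(1-a_i)\vartheta_{i-1}+a_iz_{i-1},&
\Phi_i(z)&=\sup_{x\in\X}\bigl\{\hat l_{y_i}(x;z)-\ip v{\varphi(x)}\bigr\},\\
z_i&=\operatorname*{arg\,min}_{z\in\Theta}\Bigl\{\Phi_i(z)+\frac{a_i}2\|z-z_{i-1}\|^2\Bigr\},&
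\vartheta_i&=(1-a_i)\vartheta_{i-1}+a_iz_i .
\end{align*}
Let $\mathcal K$ be the set of $v'\in\R^N$ for which some $z\in\Theta$ satisfies
\[
\hat l_{y_i}(x;z)\le\ip{v'}{\varphi(x)}+(B+2)\delta\quad\text{for all }i\in[J]\text{ and }x\in\X .
\]
This set is closed and convex. It contains $\mathcal B$, as we see by taking $z=u$ and using $l_y(x;u)\le\bar f(x;u)$ together with \eqref{eq:profile}. If $v\notin\mathcal K$, the test returns $\mathcal K$. Otherwise, it accepts $v$ and stores the \emph{witness} $\vartheta_J$.

We claim that the witness of an accepted $v$ satisfies
\begin{equation}
\bar f(x;\vartheta_J)\le\ip v{\varphi(x)}+(B+14)\delta\quad\text{for all }x.\label{eq:witness}
\end{equation}
Let $\Phi(\theta)=\sup_x\{\bar f(x;\theta)-\ip v{\varphi(x)}\}$. Assumption 1 gives
\begin{equation}
\Phi_i(\theta)-\xi\le\Phi(\theta)\le\Phi_i(\theta)+\frac12\|\theta-y_i\|^2+\xi\quad\text{on }\Theta.\label{eq:sandwich}
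\end{equation}
Since $v\in\mathcal K$, some $z\in\Theta$ has $\Phi_i(z)\le(B+2)\delta$ for all $i$. Put $D_i=\|z-z_i\|^2\le4$. Then
\begin{align*}
\Phi(\vartheta_i)
&\stackrel{(a)}{\le}(1-a_i)\Phi_i(\vartheta_{i-1})+a_i\Bigl(\Phi_i(z_i)+\frac{a_i}2\|z_i-z_{i-1}\|^2\Bigr)+\xi\\
&\stackrel{(b)}{\le}(1-a_i)\Phi(\vartheta_{i-1})+a_i(B+2)\delta+\frac{a_i^2}2(D_{i-1}-D_i)+2\xi,
\end{align*}
where (a) uses \eqref{eq:sandwich}, the convexity of $\Phi_i$, and $\vartheta_i-y_i=a_i(z_i-z_{i-1})$, and (b) uses \eqref{eq:sandwich} and the strong convexity of the problem defining $z_i$. Subtract $(B+2)\delta$ from both sides, multiply by $i(i+1)$, and sum over $i$. Because $2i/(i+1)$ is increasing and less than $2$, we have $\sum_i\frac{2i}{i+1}(D_{i-1}-D_i)\le8$. We obtain
\[
\Phi(\vartheta_J)-(B+2)\delta\le\frac8{J^2}+2J\xi\le12\delta,
\]
which is \eqref{eq:witness}.

Now run the strategy of Lemma~\ref{lem:game} with $w_t=\varphi(x_t)/B$. When it plays a convex combination $v_t$ of accepted points, let $\theta_t$ be the same combination of their witnesses. By convexity, \eqref{eq:profile}, and \eqref{eq:witness},
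\[
\Reg\le B\sum_{t=1}^T\ip{w_t}{v_t-v^*}+(B+15)\delta T\le(6B+15)\sqrt T .
\]
The number of oracle calls is $O(N^3\log^2T\cdot J\cdot T^{3\gamma/4})=O(T^{1/4+9\gamma/4}\log^2T)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that smoothness in the data saves a polynomial factor in gradient evaluations even when the data arrive adversarially, and that smoothness at the comparator is enough. The tradeoff between regret and oracle calls is determined up to constants for strongly convex losses, and for convex losses with $d/\ell>2\sqrt2-2$. In the convex setting, the cost of optimal regret falls with $\ell$ until it reaches $\sqrt T$, stays there over an interval of smoothness levels, and eventually falls again towards $T^{1/4}$.

Three questions remain open. The first is the exact exponent for convex losses that are uniformly smooth in the data when $d/\ell<2\sqrt2-2$. The second is the dependence of the minimax regret on $d$ and $\ell$, which we have held fixed. The third is running time: R-OGD does linear algebra in every round, and our accelerated learner computes moments of log-concave densities, so it would be useful to attain the same oracle bounds with little additional work.

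\end{document}
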